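\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\Sol}{SOL}
\DeclareMathOperator{\VI}{VI}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Qu}{\mathcal{Q}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Uniqueness without existence for polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that a polynomial variational inequality has at most one solution for every constant term. Must it always have one? This is true without constraints, and Gowda raised the question for complementarity problems. We answer it on every closed convex cone. First, we show that the answer is positive only for linear subspaces and rays; every other cone carries a counterexample of degree seven. Second, we characterize the cones on which the answer is positive for monotone maps. The semi-algebraic ones among them are exactly the polyhedral cones. Third, on orthants of unrestricted dimension, we describe all solution maps that are at most single-valued. Up to linear maps of the parameter and of the solution, they are exactly the continuous semi-algebraic maps with open domains.
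\end{abstract}

\section{Introduction}

A variational inequality is globally uniquely solvable (GUS) if it has exactly one solution whichever constant vector is added to its map. This property has been studied for linear and nonlinear complementarity problems \cite{CPS,MK}, for tensor problems \cite{BHW,WHQ}, and for general polynomial data \cite{Gowda,Hieu}. In two classical cases, its existence half follows from its uniqueness half. One is the linear complementarity problem \cite{CPS}. The other is the polynomial problem without constraints: an injective polynomial map from $\R^n$ to $\R^n$ is surjective. This real counterpart of the Ax--Grothendieck theorem is due to Bia{\l}ynicki-Birula and Rosenlicht \cite{BBR}; see also \cite{Kurdyka}.

Polynomial complementarity problems combine the two settings. Gowda \cite[Theorem 6.1]{Gowda} proved that uniqueness for all constant terms implies existence when the leading term has the $R_0$-property. He observed that this hypothesis is superfluous for homogeneous maps, and left open whether it is superfluous in general. On a closed convex set containing the origin, Hieu \cite[Subsection 4.4]{Hieu} derived the GUS-property from strict monotonicity, again under the $R_0$-property.

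We determine what happens without the $R_0$-property. First, we answer Gowda's question in the negative, by a quartic map on $\R^2_+$ and a cubic map on $\R^3_+$. More generally, for $n\ge2$ we give a counterexample of degree seven on every closed convex set $K\ne\R^n$ whose asymptotic cone has interior points. So the theorem of \cite{BBR} holds on no closed convex cone other than subspaces and rays (Corollary \ref{cor:cones}). Second, for monotone maps we show that uniqueness implies existence on a closed convex cone if and only if each face and its conjugate face have complementary dimensions (Theorem \ref{thm:mono}). For a semi-algebraic cone this means polyhedrality. In particular, the second-order and semidefinite cones of dimension at least three carry monotone quadratic counterexamples. Third, we show that on orthants of unrestricted dimension the failure is as general as it can be. Every continuous semi-algebraic map with open domain is obtained, together with its domain, by composing an at most single-valued solution map with linear maps (Theorem \ref{thm:univ}). Related representation theorems concern piecewise affine equations \cite{EL} and Nash equilibria \cite{Levy}; they do not require uniqueness under all perturbations. We do not settle the case of quadratic maps on polyhedral cones, and our classifications are restricted to cones.

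Section \ref{sec:pre} fixes the notation and recalls the tools. Section \ref{sec:counter} contains the counterexamples and the first classification. Monotone maps are treated in Section \ref{sec:mono}. Section \ref{sec:univ} describes the single-valued solution maps and bounds the number of inequalities needed to produce a given domain.

\section{Preliminaries}\label{sec:pre}

We collect here the facts on variational inequalities and semi-algebraic functions that will be used later.

\subsection{Variational inequalities and normal maps}

Let $K\subset\R^n$ be nonempty, closed and convex, and let $P:\R^n\to\R^n$ be a polynomial map. The problem $\VI(K,P)$ asks for $x\in K$ such that $\la P(x),y-x\ra\ge0$ for all $y\in K$. For $p\in\R^n$, we write $\Sol_P(p)$ for the solution set of $\VI(K,P+p)$, and we put
$$\dom\Sol_P=\{p\in\R^n:\Sol_P(p)\ne\emptyset\}.$$
If $K$ is a cone with dual cone $K^*$, then $x\in\Sol_P(p)$ means that
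$$x\in K,\quad P(x)+p\in K^*,\quad \la P(x)+p,x\ra=0.$$

\begin{definition}
The pair $(K,P)$ has the \textit{U-property} if $\Sol_P(p)$ has at most one point for every $p\in\R^n$. It has the \textit{GUS-property} if, in addition, $\dom\Sol_P=\R^n$.
\end{definition}

The asymptotic cone of $K$ is $K^\infty=\{v:K+v\subset K\}$. Directly from the definitions, any $x,x'\in\Sol_P(p)$ satisfy
\begin{equation}\label{basic}
\la P(x')-P(x),x'-x\ra\le0,\qquad \la P(x)+p,v\ra\ge0\quad\forall v\in K^\infty.
\end{equation}
The map $P$ is \textit{monotone} on $K$ if $\la P(x')-P(x),x'-x\ra\ge0$ for all $x,x'\in K$, and \textit{strictly monotone} if equality forces $x=x'$.

Let $\Pi$ be the Euclidean projection onto $K$. Robinson's \textit{normal map} is
$$\nu(z)=P(\Pi z)+z-\Pi z.$$
The projection $\Pi$ maps $\nu^{-1}(-p)$ bijectively onto $\Sol_P(p)$, with inverse $x\mapsto x-P(x)-p$; see \cite[Section 1.5]{FP}. So the U-property says that $\nu$ is injective.

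\begin{proposition}\label{prop:open}
If $(K,P)$ has the U-property, then $\dom\Sol_P$ is open and $\Sol_P$ is continuous on it. If $K$ is semi-algebraic, then so is $\Sol_P$.
\end{proposition}
\begin{proof}
By invariance of domain, $\nu$ is a homeomorphism onto an open set, and $\Sol_P(p)=\Pi\nu^{-1}(-p)$. The last assertion follows from the Tarski--Seidenberg theorem. \qed
\end{proof}

\begin{remark}\label{rk:affine}
If $K$ is a cone and $P$ is affine, then $\nu-P(0)$ is positively homogeneous. Under the U-property its range is an open cone containing $0$, so the GUS-property holds.
\end{remark}

\begin{remark}\label{rk:coord}
Let $K=a+TK'$, where $T$ is an injective linear map, and let $P'(y)=T^{\top}P(a+Ty)$. Then $a+Ty$ solves $\VI(K,P+p)$ if and only if $y$ solves $\VI(K',P'+T^{\top}p)$. Since $T^\top$ is onto, both properties pass between $(K,P)$ and $(K',P')$, and so does monotonicity. Every $P'$ arises from a map of the same degree, namely $P(x)=S^{\top}P'(S(x-a))$ with $ST=I$. We may therefore work in the affine hull of $K$ and choose affine coordinates freely.
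\end{remark}

\begin{remark}\label{rk:scalar}
Let $\varphi:\R_+\to\R$ be continuous and strictly increasing. The scalar problem $x\ge0$, $\varphi(x)\ge0$, $x\varphi(x)=0$ has at most one solution. It has one if and only if $\lim_{x\to\infty}\varphi(x)>0$.
\end{remark}

\subsection{Semi-algebraic functions}

We write $a_+=\max\{a,0\}$, and we use the following results.
\begin{description}
\item[\rm(S1)] An open semi-algebraic set is a finite union of sets $\{f_1>0,\dots,f_r>0\}$, where the $f_j$ are polynomials \cite[Theorem 2.7.2]{BCR}.
\item[\rm(S2)] If $X\neq\emptyset$ is semi-algebraic, then $\dim(\overline X\setminus X)<\dim X$ \cite[Proposition 2.8.13]{BCR}.
\item[\rm(S3)] Let $f,h$ be continuous semi-algebraic functions on a closed semi-algebraic set $X$, with $f=0$ wherever $h=0$. Then $|f|^r\le C|h|$ on $X$ for some integer $r\ge1$ and some polynomial $C\ge1$ \cite[Proposition 2.6.2 and Theorem 2.6.6]{BCR}.
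\item[\rm(S4)] Let $Y\subset\R^m\times\R^k$ be a real algebraic set. The Euler characteristic of the fibre $Y_p$, as a function of $p\in\R^m$, is a finite sum of signs of polynomials \cite{PS}.
\end{description}

\section{Uniqueness without existence}\label{sec:counter}

We begin with explicit problems on orthants, and then pass to general constraint sets.

\subsection{Orthants}

In this subsection we put
$$t=1+x_1,\qquad \rho=tx_2-1,\qquad u=t\rho,\qquad g=x_2+\rho^2.$$
All of $x_2,\rho,u,g$ stay bounded as $t\to\infty$ along a level curve of $u$. Polynomials of this kind underlie Pinchuk's counterexample to the real Jacobian conjecture \cite{Pinchuk}. The step from degree four to degree three adapts a device of \cite{BCW}.

\begin{theorem}\label{thm:orthant}
The following pairs have the U-property but not the GUS-property.
\begin{description}
\item[\rm(a)] $K=\R_+\times\R$ and $P=(-g,u)$. Here $\dom\Sol_P=\{p_1>0\}$.
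\item[\rm(b)] $K=\R^2_+$ and the quartic map $P=(-g-u,u)$. Here $\dom\Sol_P=\{p_1+p_2>0\}$.
\item[\rm(c)] $K=\R^3_+$ and the cubic map $P=(e,\,u,\,e^2-5e-g-u)$, where $e=t-\rho-x_3$. Here $\dom\Sol_P=\{p_1^2+5p_1+p_2+p_3>0\}$.
\end{description}
\end{theorem}
\begin{proof}
(a) The condition on $x_2$ is $u+p_2=0$, that is, $x_2=(t-p_2)/t^2$. Along this curve,
\begin{equation}\label{gt}
g=\frac1t+\frac{p_2^2-p_2}{t^2},\qquad \frac{dg}{dt}=-\frac1{t^2}\Big(1+\frac{2(p_2^2-p_2)}{t}\Big)<0,
\end{equation}
because $t\ge1$ and $p_2^2-p_2\ge-1/4$. Thus $-g$ increases strictly to $0$, and Remark \ref{rk:scalar} applies to the condition on $x_1$.

(b) Now the condition on $x_2$ gives $x_2=(t-p_2)_+/t^2$. For $t\le p_2$ one has $-g-u=t-1$. For $t\ge p_2$ one has $-g-u=p_2-g$, with $g$ as in \eqref{gt}. So $-g-u$ is a continuous function of $t\geq 1$ that increases strictly to $p_2$. We apply Remark \ref{rk:scalar} again.

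(c) The map is cubic since $e^2-\rho^2=(t-x_3)^2-2\rho(t-x_3)$. The variable $x_2$ is the same function of $t$ as in (b). Hence $t-\rho$ equals $t+1$ for $t\le p_2$, and $t+p_2/t$ for $t\ge p_2$. In the second case its derivative is at least $1-1/t$. So $t-\rho$ increases strictly to infinity on $[1,\infty)$.

The condition on $x_1$ therefore determines $t$ as a continuous function of $x_3\ge0$. On an initial, possibly empty, interval one has $t=1$. There $g$ and $u$ are constant and $e=2-x_2-x_3\le2$, so $e^2-5e$ increases strictly with $x_3$. Beyond this interval $e=-p_1$, and $t$ increases strictly to infinity. By the proof of (b), the third component of $P$ thus increases strictly on $\R_+$, with limit $p_1^2+5p_1+p_2$. Remark \ref{rk:scalar} finishes the proof. \qed
\end{proof}

Appending components $P_i(x)=x_i$ gives cubic examples on $\R^n_+$ for all $n\ge3$.

\subsection{General constraint sets}

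The next theorem requires no smoothness or semi-algebraicity of $K$. After an affine change of coordinates, the same map serves for all the sets concerned.

\begin{theorem}\label{thm:solid}
Assume that $n\ge2$, $K\ne\R^n$ and $\inte K^\infty\ne\emptyset$. Then there is a polynomial map $P$ of degree seven such that $(K,P)$ has the U-property and $\dom\Sol_P$ lies in a half-space.
\end{theorem}
\begin{proof}
\textit{Step 1: coordinates.} Move a boundary point of $K$ to the origin. Take $v\in\inte K^\infty$ and a nonzero linear form $t$ that is nonnegative on $K$. Then $t(v)>0$, so there are coordinates $x=(t,w)\in\R\times\R^{n-1}$ in which $v$ lies on the positive $t$-axis. The cone $K^\infty$ contains $\{t\ge L\|w\|\}$ for some $L>0$. By rescaling $t$, we may assume that $L=1/100$. Since $K+K^\infty=K$, we get
$$K=\{(t,w):t\ge\varphi(w)\},$$
where $\varphi$ is finite, convex and $L$-Lipschitz, $\varphi\ge0$, and $\varphi(0)=0$. Remark \ref{rk:coord} allows us to work in these coordinates. Fix a unit vector $e\in\R^{n-1}$, put $\tau=1+t+\|w\|^2$, and define $P=(P_0,P_1)$ by
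$$P_0=-\la e,w\ra-\|\tau w-e\|^2,\qquad P_1=\tau^2(\tau w-e).$$

\textit{Step 2: $P$ is injective and $P_0<0$ on $K$.} Let $x\in K$, $u=P_1(x)$ and $s=1/\tau\in(0,1]$. Then $w=se+s^3u$ and $P_0(x)=-g_u(s)$, where
$$g_u(s)=s+s^3\la e,u\ra+s^4\|u\|^2.$$
On $[0,1]$ we have
$$g_u'(s)\ge1-3s^2\|u\|+4s^3\|u\|^2\ge1-\tfrac9{16}s>0.$$
So $P(x)$ determines $s$, then $w$, and then $t$. Moreover $P_0(x)<-g_u(0)=0$. By \eqref{basic}, applied to $(1,0)\in K^\infty$, every $p=(p_0,p_1)\in\dom\Sol_P$ satisfies $p_0>0$.

\textit{Step 3: the boundary.} Let $x\in K$, so that $\tau\ge1$ and $\|w\|\le\tau^{1/2}$. A dot will denote the derivative at $x$ in a direction $(h_0,h)$ with $\|h\|=1$ and $|h_0|\le L$. With $a=\la w,h\ra$, we have $\dot\tau=h_0+2a$ and
\begin{align*}
\la\dot P_1,h\ra&=\tau^3+(h_0+2a)\big(3\tau^2a-2\tau\la e,h\ra\big)\\
&\ge\tau^3+6\tau^2a^2-4\tau|a|-5L\tau^3\ \ge\ \tau^3-\tfrac23-5L\tau^3\ \ge\ \tfrac14\tau^3.
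\end{align*}
Since $\|\tau w-e\|\le2\tau^{3/2}$ and $\|\tau h+\dot\tau w\|\le4\tau$, we also have $|\dot P_0|\le17\tau^3$. Therefore
$$h_0\dot P_0+\la\dot P_1,h\ra\ge(\tfrac14-17L)\tau^3>0.$$
Two distinct points $x=(\varphi(w),w)$ and $x'=(\varphi(w'),w')$ of $\partial K$ are joined by a segment in $K$ with such a direction. Integration along it gives
\begin{gather}
\la P_1(x')-P_1(x),w'-w\ra\ge\tfrac14\|w'-w\|^2,\label{bd1}\\
\la P(x')-P(x),x'-x\ra>0.\label{bd2}
\end{gather}
By \eqref{basic} and \eqref{bd2}, each set $\Sol_P(p)$ has at most one point on $\partial K$. Hence the normal map $\nu$ is injective on $\R^n\setminus\inte K$. By Step 2 it is also injective on $K$, where it equals $P$.

\textit{Step 4: the two sides of the boundary.} By \eqref{bd1}, the continuous map $w\mapsto P_1(\varphi(w),w)$ is strongly monotone, so it is a homeomorphism of $\R^{n-1}$. Consequently,
$$\nu(\partial K)=\{(\gamma(u),u):u\in\R^{n-1}\}$$
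for a continuous function $\gamma<0$. Write $\nu=(\nu_0,\nu_1)$ and $\theta=\nu_0-\gamma\circ\nu_1$. The two injectivity statements of Step 3 show that $\theta$ vanishes exactly on $\partial K$. So $\theta$ has a constant sign on each of the connected sets $\inte K$ and $\R^n\setminus K$.

For small $s>0$, the point $(1/s-1-s^2,se)$ lies in $\inte K$ and has image $(-s,0)$. There $\theta=-s-\gamma(0)>0$. The point $(-1,0)$ projects to the origin, so its image is $P(0)+(-1,0)$, and there $\theta=-1$. Thus $\theta\ge0$ on $K$ and $\theta<0$ outside $K$. Since $\theta$ is a function of $\nu$, the sets $\nu(K)$ and $\nu(\R^n\setminus K)$ are disjoint. It follows that $\nu$ is injective. \qed
\end{proof}

\begin{corollary}\label{cor:cones}
For a closed convex cone $K$, the following are equivalent:
\begin{description}
\item[\rm(a)] the U-property implies the GUS-property for all polynomial maps;
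\item[\rm(b)] it does so for all polynomial maps of degree seven;
\item[\rm(c)] $K$ is a linear subspace or a ray.
\end{description}
\end{corollary}
\begin{proof}
We may assume that $K$ spans $\R^n$. Clearly (a) implies (b). If (c) fails, then Theorem \ref{thm:solid} applies, since $K^\infty=K$, and (b) fails. Suppose that (c) holds. If $K=\R^n$, then (a) is the theorem of \cite{BBR} quoted in the introduction. If $K=\R_+$ and $\nu$ is injective, then $\nu$ is strictly increasing, because $\nu(z)=P(0)+z$ for $z\le0$. So the polynomial $P$ tends to $+\infty$, and $\nu$ is onto. \qed
\end{proof}

\section{Solution existence under monotonicity}\label{sec:mono}

For monotone maps, many more cones have a positive answer. We determine them by examining the direction in which existence fails.

\subsection{Directions of unsolvability}

\begin{lemma}\label{lem:dir}
Assume that $\inte K\ne\emptyset$, $P$ is monotone on $K$, and $\dom\Sol_P\ne\R^n$. Then there is $v\in K^\infty\setminus\{0\}$ such that $g=-\la P,v\ra$ is convex and bounded below on $K$, and
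\begin{equation}\label{shift}
g(x+tv)=g(x),\quad P(x+tv)=P(x)+t\nabla g(x)\quad\forall x\in\R^n,\ t\in\R.
\end{equation}
\end{lemma}
\begin{proof}
Let $N_K$ be the normal cone map of $K$. The operator $P+N_K$ is maximal monotone, so its range lies between a convex set and the closure of that set \cite[Example 12.48 and Theorem 12.41]{RW}. This range is $-\dom\Sol_P\neq\R^n$. Hence it lies in a half-space $\{y:\la y,v\ra\le c\}$ with $v\ne0$. It follows that $g\ge-c$ on $K$, and that $\la y,v\ra\le0$ for every normal vector $y$ of $K$. The latter means that $v\in K^\infty$.

For $x\in K$, the polynomial $t\mapsto g(x+tv)$ is nonincreasing and bounded below on $\R_+$, so it is constant. As $K$ has interior points, the first identity in \eqref{shift} follows. On $\inte K$, the matrix $S=DP+DP^\top$ is positive semidefinite and $\la Sv,v\ra=0$. So $Sv=0$, which gives the polynomial identity $DP\,v=\nabla g$. Since $\nabla g$ is constant in the direction $v$, the second identity follows. Finally, apply monotonicity to $x+tv$ and $x'+tv$ and let $t\to\infty$. This shows that $\nabla g$ is monotone on $K$. \qed
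\end{proof}

As a first consequence, the assumptions $0\in K$ and $R_0$ can be removed from the result of \cite{Hieu} mentioned in the introduction.

\begin{corollary}
If $P$ is strictly monotone on $K$, then $(K,P)$ has the GUS-property.
\end{corollary}
\begin{proof}
Uniqueness follows from \eqref{basic}. We may assume that $\inte K\ne\emptyset$. If existence failed, then \eqref{shift} would give $\la P(x+v)-P(x),v\ra=0$ for $x\in K$. \qed
\end{proof}

\subsection{A characterization of the cones}

Let $K$ be a closed convex cone. For $v\in K$, consider the orthogonal subspaces
$$V(v)=\{h:v\pm\varepsilon h\in K\text{ for some }\varepsilon>0\},\qquad N(v)=\spa(K^*\cap v^\perp).$$
They are the spans of the smallest face containing $v$ and of its conjugate face. We have $v\in V(v)$, and each $h\in V(v)$ satisfies $h+tv\in K$ for all large $t$.

\begin{theorem}\label{thm:mono}
For a closed convex cone $K\subset\R^n$, the following are equivalent:
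\begin{description}
\item[\rm(a)] the U-property implies the GUS-property for all polynomial maps that are monotone on $K$;
\item[\rm(b)] it does so for all such maps of degree at most two;
\item[\rm(c)] $\dim V(v)+\dim N(v)=n$ for every $v\in K$.
\end{description}
\end{theorem}
\begin{proof}
None of the statements changes on passing to the span of $K$, so we assume that $\inte K\ne\emptyset$. The implication $\rm(a)\Rightarrow(b)$ is trivial.

$\rm(c)\Rightarrow(a)$ Let $P$ be monotone on $K$ with $\dom\Sol_P\ne\R^n$. We show that the U-property fails. Take $v$ and $g$ from Lemma \ref{lem:dir}. Any two points of $V(v)$ can be moved into $K$ by the same multiple of $v$. So $g$ is convex and bounded below on the subspace $V(v)$. A convex polynomial that is bounded below on a subspace attains its minimum there \cite{BK}. After adding a multiple of $v$, we obtain a minimizer $x\in K\cap V(v)$. By (c),
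$$\nabla g(x)\in V(v)^\perp=N(v).$$
Choose $y$ in the relative interior of $K^*\cap v^\perp$, and put $p=y-P(x)$. For small $t\ge0$, the vector
$$P(x+tv)+p=y+t\nabla g(x)$$
belongs to $K^*\cap v^\perp$. It is therefore orthogonal to $x+tv\in K\cap V(v)$. Thus $\Sol_P(p)$ contains a segment.

$\rm(b)\Rightarrow(c)$ Suppose that (c) fails at $v$. Write $V=V(v)$, $N=N(v)$ and $Z=(V+N)^\perp\ne\{0\}$. We make three choices.

First, $-v\notin K$. Otherwise $N=\spa K^*=(K\cap-K)^\perp$ and $V\supset K\cap-K$, which gives $Z=\{0\}$. So there is $\ell\in K^*$ with $\la\ell,v\ra=1$. Second, there is $c\in Z\setminus(K+V)$. Indeed, if both $c$ and $-c$ lie in $K+V$, then $tv\pm c\in K$ for large $t$, so $c\in V$. Third, we take $a\in\ri(K^*\cap v^\perp)$.

Let $\pi_Z$ and $Q$ be the orthogonal projections onto $Z$ and $v^\perp$. Define
$$g(x)=\la a,x\ra+\|\pi_Zx-c\|^2,\qquad P(x)=\la\ell,x\ra\nabla g(x)-g(x)\ell+Qx.$$
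The map $P$ has degree at most two, $\la P,v\ra=-g$, and \eqref{shift} holds. For $x\in K$ and $h\in\R^n$,
\begin{equation}\label{Qh}
\la DP(x)h,h\ra=2\la\ell,x\ra\|\pi_Zh\|^2+\|Qh\|^2\ge\|Qh\|^2,
\end{equation}
so $P$ is monotone on $K$. Since $g\ge0$ on $K$, \eqref{basic} shows that $\Sol_P(p)=\emptyset$ whenever $\la p,v\ra<0$.

It remains to check the U-property. By \eqref{basic} and \eqref{Qh}, two distinct points of $\Sol_P(p)$ can be written as $x$ and $x+tv$ with $t>0$. The vectors $y=P(x)+p$ and $y'=y+t\nabla g(x)$ lie in $K^*$, and
$$\la y,x\ra=\la y',x+tv\ra=0.$$
As $x,v\in K$, we get $\la y',x\ra=\la y',v\ra=0$. Also $\la y,v\ra=0$, because $\la\nabla g,v\ra=0$. So $y$ and $y'$ lie in $N\cap x^\perp$, and hence so does
$$\nabla g(x)=a+2(\pi_Zx-c).$$
Since $a\in N$ and $Z\perp N$, this gives $\pi_Zx=c$ and $\la a,x\ra=0$. The form $\la\cdot,x\ra$ is nonnegative on $K^*\cap v^\perp$ and vanishes at the relative interior point $a$. Therefore $x\in N^\perp=V+Z$. But then $c=\pi_Zx\in K+V$, a contradiction. \qed
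\end{proof}

\begin{corollary}\label{cor:poly}
A closed convex semi-algebraic cone satisfies the conditions of Theorem \ref{thm:mono} if and only if it is polyhedral.
\end{corollary}
\begin{proof}
For a polyhedral cone, $N(v)$ is spanned by the normals of the constraints active at $v$, and $V(v)$ is their common kernel. So (c) holds. Conversely, assume (c). For each face $F$ and $v\in\ri F$, the set $\Pi^{-1}(\ri F)$ contains $\ri F-(K^*\cap v^\perp)$, which has interior points. These preimages are pairwise disjoint, so $K$ has countably many faces. Write $K$ as the orthogonal sum of a subspace and a pointed cone $K_0$. The unit vectors on the extreme rays of $K_0$ form a countable semi-algebraic set. This set is finite, so $K$ is polyhedral. \qed
\end{proof}

By Remark \ref{rk:affine}, the least degree of a counterexample on a nonpolyhedral semi-algebraic cone is thus exactly two.

\begin{example}
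Take the rotated second-order cone
$$K=\{x\in\R^3:x_1\ge0,\ x_2\ge0,\ x_1x_2\ge x_3^2\},$$
with $v=\ell=(1,0,0)$, $a=(0,1,0)$ and $c=(0,0,1)$. The construction gives
$$P(x)=\big(-x_2-(x_3-1)^2,\ x_1+x_2,\ 2x_1(x_3-1)+x_3\big).$$
This monotone problem never has two solutions, and it has none if $p_1<0$.
\end{example}

\section{Single-valued solution maps}\label{sec:univ}

This section shows that Proposition \ref{prop:open} has a converse on orthants.

\begin{theorem}\label{thm:univ}
For $\Omega\subset\R^m$ and $f:\Omega\to\R^k$, the following are equivalent:
\begin{description}
\item[\rm(a)] $\Omega$ is open and semi-algebraic, and $f$ is continuous and semi-algebraic;
\item[\rm(b)] there are an integer $n$, a pair $(\R^n_+,P)$ with the U-property, and linear maps $\iota:\R^m\to\R^n$ and $\pi:\R^n\to\R^k$ such that
$$\Omega=\iota^{-1}(\dom\Sol_P)\quad\text{and}\quad f=\pi\circ\Sol_P\circ\,\iota\ \text{ on }\Omega.$$
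\end{description}
If these conditions hold and $\Omega=\R^m$, then the pair can be chosen with the GUS-property.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Blocks}

A \textit{block} is a polynomial map $G:\R^m\times\R^n\to\R^n$ such that $(\R^n_+,G(a,\cdot))$ has the U-property for every $a\in\R^m$. It is \textit{total} if all these pairs have the GUS-property. Let $x(a)$ be the solution of $\VI(\R^n_+,G(a,\cdot))$, when it exists. For a polynomial map $R$, we say that $G$ \textit{computes} the map $a\mapsto R(a,x(a))$, whose domain is the set where $x(a)$ exists.

If $G$ and $G'$ are blocks, then so is
$$(a,x,x')\mapsto\big(G(a,x),\,G'(R(a,x),x')\big).$$
Indeed, for any constant term, the first group of conditions allows at most one $x$, and the second then allows at most one $x'$. The new block is total if $G$ and $G'$ are. So computed maps can be paired and composed.

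\begin{lemma}\label{lem:block}
A map computed by a block satisfies {\rm(b)} of Theorem \ref{thm:univ}. If the block is total, the pair can be chosen with the GUS-property.
\end{lemma}
\begin{proof}
In the nonnegative variables $(y,y',x,z,z')$, put
$$P=\big(y,\ y',\ G(y-y',x),\ z-R(y-y',x),\ z'+R(y-y',x)\big).$$
The groups of conditions can be solved in order, which gives the U-property, and the GUS-property if $G$ is total. For $p=\iota(a)=(-a,a,0,0,0)$, we get $y-y'=a$, $x=x(a)$ and $z-z'=R(a,x(a))$. We let $\pi$ be $z-z'$. \qed
\end{proof}

Let $\G$ be the class of real functions, in any number of variables, that are computed by total blocks. By Lemma \ref{lem:block} and Proposition \ref{prop:open}, they are continuous and semi-algebraic. The class $\G$ contains the polynomials and is closed under substitution. It contains $a_+^{1/r}$ for every integer $r\geq1$, by the block $x^r-a$. Hence it is also closed under absolute values, maxima and minima.

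We need one more block. Call a homogeneous polynomial $H(x_1,x_2)$ \textit{admissible} if $H(1,0)>0$ and $\partial_1H-\partial_2H>0$ on $\inte\R^2_+$.

\begin{lemma}\label{lem:gate}
Let $H_1,\dots,H_d$ be admissible. There is $\psi\in\G$ such that $\psi(c_1,\dots,c_{d-1},b,L)=y$ whenever all $c_j\ge0$, $0\le y\le L$, and
$$\sum_{j<d}c_jH_j(y,L-y)+H_d(y,L-y)=b.$$
\end{lemma}
\begin{proof}
In the variables $(z,x_1,x_2)\in\R^{d-1}_+\times\R^2_+$, consider the map
$$\big(z-c,\ A(z,x_1,x_2)-b,\ x_1+x_2-L\big),\qquad A=\sum_{j<d}z_jH_j+H_d.$$
Adding a constant term only changes $(c,b,L)$. The first and last conditions give $z=c_+$ and $x_2=(L-x_1)_+$. By admissibility, the function $x_1\mapsto A(z,x_1,(L-x_1)_+)$ increases strictly on $[0,L_+]$ and on $[L_+,\infty)$, and it tends to infinity. By Remark \ref{rk:scalar}, the map is a total block. Under the stated conditions its solution is $(c,y,L-y)$, so we take $\psi=x_1$. \qed
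\end{proof}

\subsection{Roots and quotients}

Let $X\subset\R^m$ be semi-algebraic. Denote by $\Qu(X)$ the set of functions $f:X\to\R$ with the following property: $X$ has a finite semi-algebraic partition such that, on each piece, $f=g/h$ with $g,h\in\G$ and $h$ nowhere zero on that piece. This set is a ring, and it is closed under division by its nowhere vanishing elements. Membership can be checked piece by piece.

The next proof uses the generalized Taylor formulas that appear in the theory of virtual roots \cite{GLM}.

\begin{lemma}\label{lem:roots}
Every semi-algebraic function $f:X\to\R$ belongs to $\Qu(X)$.
\end{lemma}
\begin{proof}
Describe the graph of $f$ by sign conditions on finitely many polynomials in $(a,t)$. For each $a\in X$, one of them vanishes at $t=f(a)$ without vanishing for all $t$; otherwise the graph would contain a vertical segment. After partitioning $X$ and dividing by the leading coefficient, $f$ is a root of a monic polynomial $q(t)$ with coefficients in $\Qu(X)$. We prove by induction on $d=\deg q$ that every semi-algebraic root of such a polynomial lies in $\Qu(X)$. The case $d=1$ is clear.

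Let $d\ge2$. On the pieces of a partition, the real roots of $q',\dots,q^{(d-1)}$ are semi-algebraic functions, and the induction hypothesis applies to them. Also, $|f|<B$ for some $B\in\Qu(X)$, by Cauchy's bound on roots. So, after a further partition, we may assume that there are $\alpha,\beta\in\Qu(X)$ with $\alpha\le f<\beta$ such that each $q^{(j)}$, $1\le j\le d$, has a constant sign $\varepsilon_j=\pm1$ on $(\alpha,\beta)$, independent of $a\in X$.

We may also assume that $\alpha$, $\beta$ and the coefficients of $q$ have a common denominator $h\in\G$ that is positive on $X$. Replace $f,\alpha,\beta,q(t)$ by $hf,h\alpha,h\beta,h^dq(t/h)$. Then $\alpha$, $\beta$ and the coefficients are restrictions of functions in $\G$. The same is true of
$$c_j=\min\{|q^{(j)}(\alpha)|,|q^{(j)}(\beta)|\},\qquad 1\le j\le d,$$
and $c_d=d!$. For $j<d$ and $t\in[\alpha,\beta]$,
\begin{equation}\label{taylor}
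|q^{(j)}(t)|=\begin{cases}c_j+\int_\alpha^t|q^{(j+1)}|&\text{if }\varepsilon_j=\varepsilon_{j+1},\\[2pt]
c_j+\int_t^\beta|q^{(j+1)}|&\text{otherwise.}\end{cases}
\end{equation}
In the variables $x_1=t-\alpha$ and $x_2=\beta-t$, the two integrations become
$$I_+H=\int_0^{x_1}H(s,x_1+x_2-s)\,ds,\quad I_-H=\int_{x_1}^{x_1+x_2}H(s,x_1+x_2-s)\,ds.$$
Both operators preserve the class of homogeneous polynomials that are positive on $\inte\R^2_+$. For $H$ in this class, $I_+H$ is admissible, since $(\partial_1-\partial_2)I_+H=H$.

Let $J_j\in\{I_+,I_-\}$ be the operator occurring in \eqref{taylor}, and put $H_j=I_+J_1\cdots J_{j-1}1$. Iterating \eqref{taylor} and integrating once more, we obtain
$$\varepsilon_1\big(q(t)-q(\alpha)\big)=\sum_{j=1}^dc_jH_j(t-\alpha,\beta-t).$$
Set $t=f$ and apply Lemma \ref{lem:gate} to $H_1,\dots,H_{d-1},d!H_d$. This gives
$$f=\alpha+\psi\big(c_1,\dots,c_{d-1},-\varepsilon_1q(\alpha),\beta-\alpha\big),$$
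which completes the induction. \qed
\end{proof}

For continuous functions, the denominators and the partition can be removed.

\begin{proposition}\label{prop:total}
Every continuous semi-algebraic function $f$ on a closed semi-algebraic set $X\subset\R^m$ is the restriction of a function in $\G$.
\end{proposition}
\begin{proof}
We start with a special case. Suppose that $W\subset X$ is semi-algebraic and open in $X$, that $f=0$ on $X\setminus W$, and that $f=g/h$ on $W$, where $g,h\in\G$ and $h$ has no zero in $W$. By (S1), there is a function $\delta\in\G$ with $\delta\ge0$ and $W=X\cap\{\delta>0\}$: take a sum of products of positive parts of polynomials. Replace $(g,h)$ by $(gh\delta,h^2\delta)$. Then $h\ge0$, and on $X$ we have $g=fh$, with $f=0$ wherever $h=0$.

By (S3), after multiplying $g$ and $h$ by a positive polynomial, we have $|f|^r\le h$ on $X$. With $L=h^{1/r}\in\G$, this gives
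$$0\le f_+\le L,\qquad f_+L^r=g_+\qquad\text{on }X.$$
The polynomial $x_1(x_1+x_2)^r$ is admissible. So Lemma \ref{lem:gate}, with $d=1$, yields $f_+=\psi(g_+,L)$ on $X$. The same argument applies to $(-f)_+$, and the special case follows.

In general, we use induction on $\dim X$, starting from the empty set. Lemma \ref{lem:roots} gives a partition $X=\bigcup X_i$ with $f=g_i/h_i$ on $X_i$. Let $W_i$ be the interior of $X_i$ relative to $X$. The set $Y=X\setminus\bigcup W_i$ is closed and lies in $\bigcup(\overline{X_i}\setminus X_i)$. So $\dim Y<\dim X$ by (S2), and $f=f_0$ on $Y$ for some $f_0\in\G$.

Let $f_i$ be equal to $f-f_0$ on $W_i$ and to $0$ on $X\setminus W_i$. It is continuous, because the boundary of $W_i$ in $X$ lies in $Y$. On $W_i$ it equals $(g_i-f_0h_i)/h_i$. The special case applies to each $f_i$, and $f=f_0+\sum f_i$ on $X$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}

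Proposition \ref{prop:open} shows that (b) implies (a). Assume (a). If $\Omega=\R^m$, then Proposition \ref{prop:total} and Lemma \ref{lem:block} give (b) with the GUS-property.

Otherwise, let $\delta(a)$ be the distance from $a$ to $\R^m\setminus\Omega$. Then $\delta\in\G$ by Proposition \ref{prop:total}. Let $E$ be the quartic map of Theorem \ref{thm:orthant}(b). The map $(b,x)\mapsto E(x)+(b,0)$ is a block, and its solution $x(b)$ exists exactly when $b>0$. Hence the map $a\mapsto(a,x(\delta(a)))$ is computed by a block, and its domain is exactly $\Omega$. Its range
$$X=\{(a,x)\in\R^m\times\R^2:x\in\Sol_E(\delta(a),0)\}$$
is closed and semi-algebraic. Each component of $(a,x)\mapsto f(a)$ is continuous on $X$, so it is the restriction of a function in $\G$. By composition, $f$ is computed by a block, and Lemma \ref{lem:block} gives (b). \qed

\subsection{The number of inequalities}

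The dimension $n$ in Theorem \ref{thm:univ} depends on $f$. When the number of inequality constraints is fixed, the domain obeys a parity law, however many unconstrained variables are present. The counting argument below is the fan argument of real algebra \cite{ABR}.

\begin{theorem}\label{thm:parity}
Let $K=\R^s_+\times\R^{n-s}$, and assume that $(K,P)$ has the U-property. Then $2^s$ times the characteristic function of $\dom\Sol_P$ is a finite sum of signs of polynomials. Consequently, if $\iota^{-1}(\dom\Sol_P)=\inte\R^m_+$ for an affine map $\iota:\R^m\to\R^n$, then $s\ge m$. This bound is attained with $n=2m$.
\end{theorem}
\begin{proof}
Write $y=P(x)+p$. For $I\subset\{1,\dots,s\}$, let $Y_I(p)$ be the set of all $(x,r)\in\R^n\times\R^s$ such that
$$x_iy_i=0,\ \ r_i^2=x_i+y_i\ \ (i\le s),\qquad y_i=0\ \ (i>s),\qquad r_i=0\ \ (i\in I).$$
These equations force $x\in\Sol_P(p)$, so $Y_I(p)$ is finite. Given a solution $x$, each index $i\le s$ offers exactly two choices. If $x_i+y_i>0$, then $i\notin I$ and $r_i$ has two values. If $x_i+y_i=0$, then $r_i=0$ and $i$ may or may not lie in $I$. Hence
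$$\sum_I|Y_I(p)|=2^s|\Sol_P(p)|,$$
and the first assertion follows from (S4).

Now let $2^s$ times the characteristic function of $\inte\R^m_+$ be the sum of the signs of nonzero polynomials $g_1,\dots,g_l$. Choose an integer $M$ larger than all their degrees. For $\sigma\in\{\pm1\}^m$, put
$$a_\sigma=(\sigma_1\varepsilon,\sigma_2\varepsilon^M,\dots,\sigma_m\varepsilon^{M^{m-1}}).$$
For small $\varepsilon>0$, a single monomial of $g_j$ determines its sign at all these points. So the sum of the signs of $g_j(a_\sigma)$ over $\sigma$ is $0$ or $\pm2^m$. Exactly one $a_\sigma$ lies in $\inte\R^m_+$. Therefore $2^m$ divides $2^s$.

The product of $m$ copies of the problem in Theorem \ref{thm:orthant}(a) has $s=m$ and $n=2m$. Its domain is $(\inte\R_+\times\R)^m$, which shows that the bound is attained. \qed
\end{proof}

\begin{remark}
Two questions remain open. By Remark \ref{rk:affine} and Theorem \ref{thm:orthant}, the least degree of a counterexample on an orthant is two or three, and we do not know which. Also, Theorem \ref{thm:solid} does not cover unbounded sets with $\dim K^\infty<\dim K$, such as cylinders over compact convex bodies.
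\end{remark}

\end{document}
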